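# A Short Proof of the Uniform Curvature Bound for Balanced Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Valavi, Liu and Ramadge proved that, at the strict saddles of $\frac12\|X-WS\|_F^2$ with $W^TW=SS^T$, the least Hessian eigenvalue has a uniform negative upper bound determined by the singular values of $X$. We derive their theorem from two identities, for every real matrix $X$ and every factorization dimension. The first divides the singular values of $X$ between the factors and the residual. The second exhibits an eigenvector of the Hessian map. The proof needs no orbits, no canonical form for critical points, and no appeal to the Eckart–Young theorem. Two short additions show that the bound at each such saddle is exact, and that a uniform bound also holds on each manifold $W^TW-SS^T=C$, with a constant depending on $X$ and $\|C\|_2$.

## 1 Introduction

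Matrix factorization is a basic example of a non-convex problem with a benign landscape. Its analysis goes back to Baldi and Hornik [1989]: a critical point that is not a global minimum has a direction of negative curvature. Zhu et al. [2017] study the problem with an added balancing penalty, allowing the factorization dimension to be below, equal to, or above the rank of the data.

Without a penalty, rescaling the factors can bring the negative curvature at a saddle arbitrarily close to zero [Valavi et al., 2020b]. Gradient flow limits such rescaling because it conserves $W^TW-SS^T$ [Arora et al., 2018; Du et al., 2018]. Valavi et al. [2020a, Theorem 3.4] bound the least Hessian eigenvalue at every strict saddle on the manifold $\mathcal M_0$ where this difference vanishes, and deduce a uniform bound. They transport derivatives along $\mathrm{GL}_k$-orbits, construct a canonical point on each critical orbit, and determine which orbits meet $\mathcal M_0$. They then test the curvature in four cases. Their longer paper [2020b] also uses canonical points and obtains exact eigenvalues. These are the only complete proofs of the theorem that we know.

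The closest short arguments concern related statements. Ha et al. [2020] test the Hessian of a general factored objective along rank-one directions built from the top singular vectors of the gradient, treating full and deficient rank separately. Levin et al. [2023] make this argument quantitative for balanced factors. The direction in our Lemma 3.2 is of the same kind, and we do not claim it as new. For nuclear norm regularization, Ouyang et al. [2025] construct simultaneous singular value decompositions of the product and the gradient at a critical point. Our Lemma 3.1 plays the same role but needs only one matrix product. Josz and Ouyang [2026, Theorem 4.3] give an elementary proof of the qualitative statement that there are no spurious second-order critical points, and note that it implies the Eckart–Young theorem. Deriving that theorem from optimality conditions is also the idea of a proof by Srebro presented in Strang [2019]. We use this idea in the last step of our proof.

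Our contribution is a direct proof of the full theorem of Valavi et al. We work at the given critical point, without changing coordinates. One Hessian computation covers all four of their cases, and the global minima are identified by elimination. The proof consists of Lemma 3.1, Lemma 3.2 and Theorem 3.1. Section 3.3 contains two refinements on which it does not depend.

## 2 Preliminaries

We write $\langle A,B\rangle=\operatorname{trace}(A^TB)$, $\|A\|_F$ for the Frobenius norm, and $\|A\|_2$ for the spectral norm. Pairs of matrices carry the norm $\|(G,H)\|_F^2=\|G\|_F^2+\|H\|_F^2$. Eigenvalues and singular values are listed with multiplicity. A *strict saddle* is a critical point at which the Hessian map has a negative eigenvalue.

### 2.1 Basic Matrix Factorization

Fix $k\ge1$ and $X\in\mathbb R^{m\times n}$ of rank $r$. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $X$, and put $\sigma_i=0$ for $i>r$. For $W\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times n}$, define

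$$J(W,S)=\tfrac12\|E\|_F^2,\qquad E=WS-X.$$

The gradient is $(ES^T,W^TE)$, so the critical points are the solutions of

$$ES^T=0,\qquad W^TE=0. \tag{1}$$

Differentiating again gives the Hessian map and its quadratic form:

$$\nabla^2J[(G,H)]=\big(GSS^T+WHS^T+EH^T,\;\; W^TWH+W^TGS+G^TE\big), \tag{2}$$

$$D^2J[(G,H)]=\|GS+WH\|_F^2+2\langle E,GH\rangle. \tag{3}$$

For symmetric $C\in\mathbb R^{k\times k}$, let $\mathcal M_C=\{(W,S):W^TW-SS^T=C\}$. Every matrix $Y$ of rank at most $k$ has a *balanced factorization*, that is, one in $\mathcal M_0$. Take a compact SVD $Y=U\Sigma V^T$ and pad with zero columns:

$$W=[\,U\Sigma^{1/2}\;\;0\,],\qquad S=[\,V\Sigma^{1/2}\;\;0\,]^T. \tag{4}$$

## 3 Landscape Analysis

Until Theorem 3.2, $(W,S)$ denotes a critical point in $\mathcal M_0$. Let

$$\lambda_1\ge\dots\ge\lambda_k\ge0$$

be the eigenvalues of $W^TW=SS^T$. Exactly $q=\operatorname{rank}(W)$ of them are nonzero. Put $\rho=\|E\|_2$.

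Following Valavi et al., call $(W,S)$ *maximal* if $\lambda_i=\sigma_i$ for all $i\le q$. Otherwise, let $p\le q$ be the first index with $\lambda_p\ne\sigma_p$. Their theorem is stated at representative points with $W^TW=SS^T=\operatorname{diag}(\lambda_1,\dots,\lambda_q,0,\dots,0)$, so our $q$ and $\lambda_i$ agree with theirs.

### 3.1 The Residual and Its Properties

The first identity determines the singular values of the residual.

**Lemma 3.1.** *The numbers $\lambda_1,\dots,\lambda_q$ form a sublist of $\sigma_1,\dots,\sigma_r$, and the remaining entries are the nonzero singular values of $E$. In particular, $q\le\min\{k,r\}$, and*

$$\rho=\sigma_{q+1}\ \text{ if }(W,S)\text{ is maximal},\qquad \rho=\sigma_p>\lambda_p\ \text{ otherwise}. \tag{5}$$

*Proof.* From $X=WS-E$, $ES^T=0$ and $SS^T=W^TW$ we get

$$XX^T=(WW^T)^2+EE^T.$$

The two symmetric summands have orthogonal ranges because $W^TE=0$. The nonzero eigenvalues of $XX^T$ are therefore $\lambda_1^2,\dots,\lambda_q^2$ together with those of $EE^T$. This proves the first claim.

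Thus $\rho$ is the largest entry left after deleting $\lambda_1,\dots,\lambda_q$ from the list, or zero if none is left. At a maximal point we delete the first $q$ entries. Otherwise we delete the first $p-1$ entries, and after that only entries smaller than $\sigma_p$. This gives (5). ∎

The second identity turns the top singular value of the residual into a Hessian eigenvalue.

**Lemma 3.2.** *If $\rho>0$, then $\lambda_k-\rho$ is an eigenvalue of $\nabla^2J(W,S)$.*

*Proof.* Choose unit vectors $u,v,z$ with

$$Ev=-\rho u,\qquad E^Tu=-\rho v,\qquad W^TWz=SS^Tz=\lambda_kz.$$

Since $\rho>0$, (1) gives $W^Tu=0$ and $Sv=0$. Substitute $(G,H)=(uz^T,zv^T)$ into (2). The middle term of each component vanishes, leaving

$$\nabla^2J[(G,H)]=(\lambda_kG-\rho G,\;\lambda_kH-\rho H)=(\lambda_k-\rho)(G,H).\qquad∎$$

### 3.2 The Manifold $W^TW-SS^T=0$

For $X\ne0$, let $\gamma>0$ be the least distance between distinct elements of $\{0,\sigma_1,\dots,\sigma_r\}$. This is the smaller of $\sigma_r$ and the least gap between distinct nonzero singular values.

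**Theorem 3.1** (Valavi et al. [2020a, Theorem 3.4]). *Let $(W,S)$ be any critical point in $\mathcal M_0$.*

*(a) Suppose $q=\min\{k,r\}$. If $(W,S)$ is maximal, it is a global minimum. Otherwise $q=k$, and it is a strict saddle with*

$$\lambda_{\min}(\nabla^2J(W,S))\le-(\sigma_p-\lambda_k).$$

*(b) Suppose $q<\min\{k,r\}$. Then $(W,S)$ is a strict saddle with*

$$\lambda_{\min}(\nabla^2J(W,S))\le\begin{cases}-\sigma_{q+1}&\text{if }(W,S)\text{ is maximal},\\-\sigma_p&\text{otherwise}.\end{cases}$$

*Consequently, if $X\neq0$, then $\lambda_{\min}(\nabla^2J)\le-\gamma$ at every strict saddle in $\mathcal M_0$.*

*Proof.* In (b), $q<k$ gives $\lambda_k=0$, and $q<r$ gives $\rho>0$. Apply Lemma 3.2 and (5).

In (a), suppose the point is not maximal. Its sublist cannot be the whole list, so $q<r$ and hence $q=k$. By (5), $\rho=\sigma_p>\lambda_k$. Apply Lemma 3.2 again. In both cases, $\rho$ and $\lambda_k$ are distinct elements of $\{0,\sigma_1,\dots,\sigma_r\}$, so $\rho-\lambda_k\ge\gamma$.

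The remaining critical points in $\mathcal M_0$ are maximal with $q=\min\{k,r\}$. By Lemma 3.1, they all have the same value $J=\frac12\sum_{i>q}\sigma_i^2$. It therefore suffices to show that one of them is a global minimum. The matrices of rank at most $k$ form a closed set, so one of them is nearest to $X$. Its balanced factorization (4) is a global minimum of $J$ in $\mathcal M_0$. This point is critical and is not a strict saddle, so it is one of the remaining points. ∎

This completes the proof of the main theorem. We took $p$ to be the first index with $\lambda_p<\sigma_p$. The bounds for any later such index are weaker, so they follow as well.

The description of the critical points in $\mathcal M_0$ [Valavi et al., 2020a, Corollary 3.1] was not needed, but it is easily recovered. Take an orthonormal eigenbasis $z_1,\dots,z_k$ of $W^TW$. By (1),

$$X(S^Tz_i)=\lambda_iWz_i,\qquad X^T(Wz_i)=\lambda_iS^Tz_i.$$

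So for $i\le q$, the vectors $Wz_i/\sqrt{\lambda_i}$ and $S^Tz_i/\sqrt{\lambda_i}$ are orthonormal left and right singular vectors of $X$. For $i>q$, both $Wz_i$ and $S^Tz_i$ vanish.

### 3.3 Two Refinements

Valavi et al. [2020b] find exact least eigenvalues by computing the Hessian spectrum. On $\mathcal M_0$, a single inequality is enough.

**Lemma 3.3.** *At every strict saddle in $\mathcal M_0$, $\lambda_{\min}(\nabla^2J)=\lambda_k-\rho$. Thus the bounds in Theorem 3.1(a) and (b) are equalities.*

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto the ranges of $E$ and $E^T$. Then $E=PEQ$, and (1) gives $PW=0$ and $SQ=0$. For any $(G,H)$, put

$$Z=GS+WH,\qquad N=\|PG\|_F^2+\|HQ\|_F^2\le\|(G,H)\|_F^2.$$

Since $PZ=PGS$ and $(I-P)ZQ=WHQ$, we have

$$\|Z\|_F^2\ge\|PGS\|_F^2+\|WHQ\|_F^2\ge\lambda_kN.$$

Also,

$$2|\langle E,GH\rangle|=2|\langle E,(PG)(HQ)\rangle|\le2\rho\|PG\|_F\|HQ\|_F\le\rho N.$$

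The proof of Theorem 3.1 showed that $\lambda_k<\rho$ at a strict saddle. Hence (3) is at least $(\lambda_k-\rho)\|(G,H)\|_F^2$. Lemma 3.2 shows that this bound is attained. ∎

Valavi et al. [2020a] appeal to continuity to suggest that their conclusions weaken gradually away from $\mathcal M_0$. The next theorem gives an explicit bound on every $\mathcal M_C$. Its proof uses the test directions of Ha et al. [2020]. It begins by passing to a balanced factorization, a step also taken by McRae [2026, Lemma 2.1].

**Theorem 3.2.** *Let $X\ne0$, and let $(W,S)\in\mathcal M_C$ be a critical point that is not a global minimum. Then*

$$\lambda_{\min}(\nabla^2J(W,S))\le-\frac{\sigma_r}{\sigma_r+\|C\|_2}\,\gamma.$$

*Proof.* Put $c=\|C\|_2$ and $\rho=\|E\|_2$. Let $\mu$ be the $k$-th largest singular value of $WS$, with $\mu=0$ if $\operatorname{rank}(WS)<k$.

The balanced factorization (4) of $WS$ has the same residual. It satisfies (1), because the columns of its first factor lie in the column space of $W$ and the rows of its second factor lie in the row space of $S$. It has $\lambda_k=\mu$ and is not a global minimum. The proof of Theorem 3.1 therefore gives $\rho-\mu\ge\gamma$ and $\rho\ge\sigma_r$.

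Set $t=\max\{0,-\lambda_{\min}(\nabla^2J(W,S))\}$ and $\beta=\rho^2/(\rho+c)$. It suffices to prove

$$t\ge\beta(1-\mu/\rho)=\frac{\rho}{\rho+c}(\rho-\mu). \tag{6}$$

Let $A=SS^T+tI$ and $B=W^TW+tI$. Choose $u,v$ as in Lemma 3.2, so that again $W^Tu=0$ and $Sv=0$. Evaluating (3) at $(ua^T,bv^T)$ gives

$$a^TAa+b^TBb\ge2\rho\,a^Tb\qquad\text{for all }a,b\in\mathbb R^k. \tag{7}$$

Letting $a$ and $b$ range over multiples of a unit vector $z$ yields $(z^TAz)(z^TBz)\ge\rho^2$. The two factors are nonnegative and differ by at most $c$. If one were below $\beta\le\rho$, their product would be below $\beta(\rho+c)=\rho^2$. Hence $A\succeq\beta I$ and $B\succeq\beta I$.

If $t\ge\beta$, then (6) holds. Otherwise $\theta=1-t/\beta$ is positive, and

$$SS^T=A-tI\succeq\theta A,\qquad W^TW=B-tI\succeq\theta B.$$

So $W$ and $S$ both have rank $k$, and $\mu>0$. Take unit vectors $x,y$ with $WSy=\mu x$ and $S^TW^Tx=\mu y$. Set $a=W^Tx$ and $b=Sy$. Then $a^Tb=\mu$, and (7) gives

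$$2\mu^2=\|S^Ta\|^2+\|Wb\|^2\ge\theta\,(a^TAa+b^TBb)\ge2\theta\rho\mu.$$

Thus $\theta\le\mu/\rho$, which is (6). ∎

## 4 Conclusion

At a balanced critical point, each nonzero singular value of $X$ belongs either to the product $WS$ or to the residual. The point is a strict saddle exactly when the largest singular value of the residual exceeds the $k$-th singular value of the product. The least Hessian eigenvalue is then minus their difference. Only finitely many differences are possible, which explains the uniform bound on $\mathcal M_0$. On $\mathcal M_C$, the same uniform bound holds after multiplication by $\sigma_r/(\sigma_r+\|C\|_2)$.
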